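# Two walkers determine almost every Markov graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Random Walkers Induced temporal Graph (RWIG) model, independent walkers move on a hidden Markov graph with $N$ states, and only their co-locations are recorded. The known method for recovering the transition matrix needs up to $N^2$ walkers and cannot tell the chain from its time reversal. We prove that two walkers, who produce one bit per time step, are almost always enough. It suffices that a logarithm of the transition matrix has distinct diagonal entries. This condition holds for almost all transition probabilities on a wide class of Markov graphs. With probability tending to one, it also holds for the simple random walk on $G(N,p)$ when $(\log N)^6/N\le p\le 1/2$. Hence almost every graph is determined, among connected graphs of all sizes, by the law of the times at which two random walkers meet. For walkers with different generic policies, one infinite contact sequence from arbitrary initial states determines all policies.

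**Index Terms**—Temporal Networks, RWIG, Random Walks, Inverse Problems, Identifiability, Random Graphs.

## 1 INTRODUCTION

A temporal contact network records who meets whom and when [1]. Usually it does not record where. The RWIG model of Almasan et al. [2] makes the hidden geography explicit: $M$ independent walkers move on a Markov graph with $N$ states, and two walkers are linked whenever they occupy the same state. The inverse problem asks whether the contacts determine the Markov graph.

Shvydun, Almasan and Van Mieghem [3] studied this problem for walkers in the steady state with a common transition matrix, or policy, $P$. They observed that the probability that a clique of size $r$ persists for one step is an $r$th power sum, and applied the Newton identities. The method requires one walker for each nonzero entry of $P$, hence up to $N^2$ walkers. It ends with a placement problem whose solutions include both $P$ and its time reversal. Different policies and non-stationary sequences were left open.

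Graphs have also been inferred from other partial observations of random processes [4]. Returns to a marked node reveal part of the spectrum [5], and intersections of walks estimate the size of a graph [6]. The noisy voter model at one node distinguishes almost all pairs of graphs [7]. Complete reconstruction is possible from visits to a suitable known set of nodes [8], from a random coloring with $\gg N^{4/3}$ colors [9], or from experiments in which revisits are recognized [10]. In RWIG no node is marked, and the observer is not told whether two contacts happened at the same place. The contact sequence is a function of a Markov chain [11], but generic identifiability theorems for hidden Markov models [12] do not apply, because RWIG occupies a null set of their parameter space.

This paper shows that the number of walkers need not grow with $N$. The results are as follows.

- An explicit condition on $P$ allows the contacts of **two** walkers to determine $N$ and $P$, including the direction of time (Theorem 1). Two is optimal, since one walker has no contacts.
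- The condition holds for almost all link weights on a wide class of Markov graphs (Theorem 2).
- The condition holds for almost all **unweighted** graphs, including sparse ones (Theorem 3).
- Any $M\ge2$ generic policies can be recovered from one realization, started anywhere (Theorem 4).

Section 2 defines the contact law. Section 3 treats a common policy, Section 4 unweighted graphs, and Section 5 different policies. Appendix A lists the symbols, and Appendices B–E contain the proofs.

## 2 CONTACTS BETWEEN TWO WALKERS

### 2.1 The contact law

Walkers $w_1,w_2$ move independently on $\{1,\dots,N\}$. Their policies $P_1,P_2$ are irreducible stochastic matrices with steady-state row vectors $\tilde s_1,\tilde s_2$. We observe $a[k]=1$ if they share a state at time $k$, and $a[k]=0$ otherwise. The *contact law* is the distribution of $(a[k])_{k\ge0}$ when the walkers start independently in their steady states. If $P_1=P_2=P$, we call it the contact law of $P$.

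If both policies are aperiodic, then $T=P_1\otimes P_2$ is irreducible. By the ergodic theorem, the frequency of each finite pattern in $(a[k])$ converges almost surely to its steady-state probability, whatever the initial states. Thus *a single infinite realization determines the contact law*.

Let $\Delta_x$ be the coordinate projection onto the pair $(x,x)$, let $D=\sum_x\Delta_x$, and let $u$ be the all-one row vector. For a polynomial $f$ in two noncommuting variables, put
$$\omega(f)=(\tilde s_1\otimes\tilde s_2)\,f(T,D)\,(u\otimes u)^T .$$
Every monomial gives the probability of contacts at prescribed times. For instance, $\omega(DT^2DTD)=\Pr[a[0]=a[2]=a[3]=1]$. The contact law therefore determines $\omega$. If the individual projections $\Delta_x$ were also available, we could read off transition probabilities from
$$(\tilde s_1\otimes\tilde s_2)\,\Delta_xT^k\Delta_y\,(u\otimes u)^T=(\tilde s_1)_x(\tilde s_2)_x\,(P_1^k)_{xy}(P_2^k)_{xy}.\tag{1}$$

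### 2.2 Logarithms of a policy

A *logarithm* is any map $\varphi:\mathbb C^*\to\mathbb C$ with $\varphi(\lambda\mu)=\varphi(\lambda)+\varphi(\mu)$. Examples are $\log|\lambda|$ and all real valuations of $\mathbb C$. For a nonsingular matrix $P$, let $E_\lambda$ be the spectral projection onto the generalized eigenspace of $\lambda$, and put
$$\varphi(P)=\sum_\lambda\varphi(\lambda)E_\lambda .$$
Applying a homomorphism to eigenvalues is a classical device, related to Chevalley's replicas [13].

**Definition 1.** An irreducible policy $P$ is *separated* if it is nonsingular and, for all states $x\ne y$, some logarithm satisfies $\varphi(P)_{xx}\ne\varphi(P)_{yy}$.

Logarithms form a complex vector space, which is not a finite union of proper subspaces. For separated $P$, one logarithm therefore works for all pairs of states. Often the ordinary one does.

**Lemma 1.** *If a separated policy $P$ has rational entries and real eigenvalues, then $\varphi(P)$ has distinct diagonal entries for $\varphi(\lambda)=\log|\lambda|$.*

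## 3 RECOVERING THE MARKOV GRAPH FROM TWO WALKERS

### 3.1 Uniqueness

A logarithm turns the simultaneous motion of two walkers into a sum of separate motions:
$$\varphi(T)=\varphi(P_1)\otimes I+I\otimes\varphi(P_2).$$
Moving only one walker cannot lead from $(x,x)$ to $(y,y)$ with $y\neq x$. Hence
$$D\varphi(T)D=\sum_x c_x\Delta_x,\qquad c_x=\varphi(P_1)_{xx}+\varphi(P_2)_{xx}.\tag{2}$$
Since $\varphi(T)$ is a polynomial in $T$, the numbers $c_x$ act as labels of the states that are accessible from the contacts. Below, primes mark the objects that belong to a second pair of policies.

**Lemma 2.** *Let $P_1,P_2$ be nonsingular, and suppose that the $c_x$ in (2) are distinct. There are polynomials $f_x$, whose monomials all begin and end with $D$, such that $f_x(T,D)=\Delta_x$. Given a nonsingular pair $Q_1,Q_2$ of any size, they can be chosen so that also $f_x(T',D')=\sum_{z\in C_x}\Delta'_z$ for disjoint sets $C_x$.*

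**Theorem 1.** *Let $P$ be a separated policy on $N$ states. Let $Q$ be an irreducible policy on $N'$ states with the same contact law. Assume that at least one of the following holds:*

1) *$Q$ is nonsingular;*
2) *$Q$ is reversible;*
3) *$N'\le N$.*

*Then $N'=N$, and $Q=P$ after a relabeling of the states.*

Appendix B proves Lemmas 1 and 2 and Theorem 1. Cases 1 and 2 place no bound on the size of $Q$.

**Example 1.** Nonsingularity of $P$ alone is not enough. For the simple random walk on a vertex-transitive graph, the probability of contacts at times $k_0<\dots<k_r$ is
$$N^{-r-1}\prod_{i=1}^r\operatorname{tr}P^{2(k_i-k_{i-1})}.$$
The $4\times4$ rook's graph and the Shrikhande graph are vertex-transitive, nonsingular and cospectral. They have the same contact law but are not isomorphic.

### 3.2 Reconstruction

The Hankel matrix with entries $\omega(fg)$, indexed by monomials $f,g$, has rank at most $N^2$. Standard linear algebra [14, Ch. 2] extracts from it a minimal realization $\omega(f)=\hat s f(\hat T,\hat D)\hat u^T$. Monomials of length less than $N^2$ suffice as indices.

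**Algorithm 1** (Markov graph from two walkers)

*Input:* the contact law of $P$, and a logarithm $\varphi$ for which $\varphi(P)$ has distinct diagonal entries.

1. Compute a minimal realization $(\hat s,\hat T,\hat D,\hat u)$.
2. Diagonalize $\hat D\varphi(\hat T)\hat D$ on the range of $\hat D$. Let $\hat\Delta_1,\dots,\hat\Delta_N$ be its spectral projections, extended by zero on $\ker\hat D$.
3. Return $\tilde s_x=(\hat s\hat\Delta_x\hat u^T)^{1/2}$ and $P_{xy}=(\hat s\hat\Delta_x\hat T\hat\Delta_y\hat u^T)^{1/2}/\tilde s_x$.

A minimal realization is isomorphic to a subquotient of the true one, so it inherits all polynomial identities between $T$ and $D$. The matrices $f_x(\hat T,\hat D)$ are therefore mutually annihilating idempotents that sum to $\hat D$ and satisfy (2). They are nonzero because $\omega(f_x)>0$. Hence they are the projections in step 2, and (1) justifies step 3.

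**Example 2.** In [3, Example 3], nine walkers determine
$$P=\begin{bmatrix}0.567&0.157&0.276\\0.373&0.276&0.351\\0.327&0.502&0.171\end{bmatrix}$$
up to time reversal. For $\varphi=\log|\cdot|$, the diagonal of $\varphi(P)$ is approximately $(-0.88,-1.17,-1.21)$. Two walkers thus determine $P$ and distinguish it from its reversal.

### 3.3 Generic link weights

Give the links of a graph $H$ positive weights $W_{xy}$, and put $P_{xy}=W_{xy}/d_x$ with $d_x=\sum_yW_{xy}$. A *cycle cover* of an undirected graph is a collection of node-disjoint self-loops, links and cycles that covers all nodes. Without one, every policy on the graph is singular.

**Theorem 2.** *Let $H$ be either*

1) *a strongly connected directed graph with a self-loop at every node, or*
2) *a connected undirected graph with $N\ge3$ nodes and a cycle cover, carrying one weight per link or one weight per direction.*

*If the weights are algebraically independent over $\mathbb Q$, then $P$ is separated. In particular, $P$ is separated for almost all weights.*

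See Appendix C for the proof. The observer does not need to know $H$. The cycle cover cannot simply be dropped: on a star with center $x$, the contact law depends only on $\sum_yP_{xy}^2$.

**Example 3.** Five links and a triangle cover the 13 stations of the PATH rail system, which is reconstructed in [3] from 28 walkers. For almost every policy on this network, two walkers suffice.

## 4 RWIG ON UNWEIGHTED GRAPHS

The simple random walk has no weights to perturb, so Theorem 2 says nothing about it. Nevertheless, the behavior in Example 1 is exceptional.

**Theorem 3.** *Let $(\log N)^6/N\le p\le1/2$. With probability $1-o(1)$ as $N\to\infty$, the simple random walk on the Erdős–Rényi graph $G=G(N,p)$ is aperiodic and separated. In that case, every finite connected graph with the same contact law is isomorphic to $G$, and Algorithm 1 with $\varphi=\log|\cdot|$ recovers $G$.*

The choice $p=1/2$ gives the statement for almost all graphs. By Section 2.1, one infinite sequence of meeting times identifies $G$ among all connected non-bipartite graphs. Bipartite graphs must be excluded here, because two walkers that start on the same side of $G\times K_2$ meet exactly as they do on $G$.

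The proof, in Appendix D, uses $\ell$-adic valuations as logarithms. When a prime $\ell$ divides some of the degrees, the leading $\ell$-adic digit of $\varphi(P)_{xx}$ is a quadratic form in the links from $x$ to the nodes of those degrees. We show that $O(\log N)$ primes distinguish all pairs of nodes.

Two spectral results are related. Almost all graphs have no cospectral vertices [15], and Xiang [16] proved, also by arithmetic methods, that almost all graphs are determined by their generalized spectrum. Both concern the adjacency matrix and data other than contacts.

## 5 RWIG WITH DIFFERENT POLICIES

Average contact frequencies give only the inner products $\tilde s_i\tilde s_j^T$, which do not determine even the steady-state vectors [3]. Correlations in time remove this ambiguity.

**Theorem 4.** *Let $M,N\ge2$. Almost every tuple $(P_1,\dots,P_M)$ of $N\times N$ stochastic matrices has the following property. Suppose that irreducible policies $Q_1,\dots,Q_M$ on $N'\le N$ common states give every pair of walkers the same contact law as $P_1,\dots,P_M$. Then $N'=N$, and a single relabeling of the states turns every $Q_i$ into $P_i$. If $M=2$, the two walkers may first have to be exchanged.*

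The proof is in Appendix E. The exchange for $M=2$ is unavoidable, since contacts are symmetric. Almost all policies are aperiodic, so one non-stationary realization supplies the required laws.

## 6 DISCUSSION

For typical Markov graphs, weighted or not, the contacts of two walkers already contain the whole transition matrix. Long time correlations of one pair can replace the large cliques used in [3].

The theorems concern exact laws, or equivalently infinitely long observations. They do not bound the length of a sequence needed for a given accuracy, and the Hankel matrix may be badly conditioned. The trade-off between the number of walkers and the observation time remains open. We also do not know whether a separated policy can be imitated by a policy that is at once larger, singular and irreversible. Finally, our proof of Theorem 3 relies on varying degrees. It does not cover random regular graphs or reach the connectivity threshold.

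## REFERENCES

[1] Holme P. & Saramäki J. "Temporal networks", *Phys. Rep.* 519, 2012.

[2] Almasan A.-D., Shvydun S., Scholtes I. & Van Mieghem P. "Generating temporal contact graphs using random walkers", *IEEE Trans. Netw. Sci. Eng.*, 2025.

[3] Shvydun S., Almasan A.-D. & Van Mieghem P. "Temporal graph reproduction with RWIG".

[4] Benjamini I. & Lovász L. "Global information from local observation", *Proc. FOCS*, 2002.

[5] Benjamini I., Kozma G., Lovász L., Romik D. & Tardos G. "Waiting for a bat to fly by (in polynomial time)", *Combin. Probab. Comput.* 15, 2006.

[6] Ben-Hamou A., Oliveira R. I. & Peres Y. "Estimating graph parameters with random walks", *Math. Stat. Learn.* 1, 2018.

[7] Benjamini I., Helman Tov H. & Zhukovskii M. "Global information from local observations of the noisy voter model on a graph", *Ann. Probab.* 51, 2023.

[8] Blåsten E., Isozaki H., Lassas M. & Lu J. "Inverse problems for discrete heat equations and random walks for a class of graphs", arXiv:2107.00494.

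[9] Nguyen T.-M. "Graph reconstruction from the colours observed along a random walk", arXiv:2612.09407.

[10] Micali S. & Zhu Z. A. "Reconstructing Markov processes from independent and anonymous experiments", *Discrete Appl. Math.* 200, 2016.

[11] Gilbert E. J. "On the identifiability problem for functions of finite Markov chains", *Ann. Math. Statist.* 30, 1959.

[12] Allman E. S., Matias C. & Rhodes J. A. "Identifiability of parameters in latent structure models with many observed variables", *Ann. Statist.* 37, 2009.

[13] Chevalley C. "A new kind of relationship between matrices", *Amer. J. Math.* 65, 1943.

[14] Berstel J. & Reutenauer C. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[15] Fuhlbrück F., Köbler J., Verbitsky O. & Zhukovskii M. "Gathering information about a graph by counting walks from a single vertex", arXiv:2409.03690.

[16] Xiang Z. "Almost all graphs are determined by their generalized spectrum", arXiv:2610.11047.

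[17] Baker A. *Transcendental Number Theory*. Cambridge University Press, 1975.

[18] Costello K. P., Tao T. & Vu V. "Random symmetric matrices are almost surely nonsingular", *Duke Math. J.* 135, 2006.

[19] Costello K. P. & Vu V. "The rank of random graphs", *Random Structures Algorithms* 33, 2008.

## APPENDIX A: SYMBOLS

| Symbol | Meaning |
|---|---|
| $u$, $e_x$ | all-one row vector, standard basis column vector |
| $\otimes$, $\odot$ | Kronecker product, Hadamard product |
| $T$ | transition matrix of a pair of walkers |
| $\Delta_x$, $D$ | projections onto a contact at $x$ and onto any contact |
| $\omega$ | functional determined by the contact law |
| $\varphi$, $v$ | logarithm, valuation |
| $d_x$ | (weighted) degree of node $x$ |
| $A$, $A_S$ | adjacency matrices of $G$ and of the induced subgraph $G[S]$ |

## APPENDIX B: UNIQUENESS FOR SEPARATED POLICIES

### B.1 Proof of Lemma 1

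Baker's theorem [17, Theorem 2.1] implies that logarithms of algebraic numbers that are linearly independent over $\mathbb Q$ are linearly independent over the algebraic numbers.

The numbers $|\lambda|$, for $\lambda$ an eigenvalue of $P$, generate a free abelian group. Choose a basis $\beta_j$ and write $|\lambda|=\prod_j\beta_j^{m_{\lambda j}}$. Every logarithm vanishes at $-1$, so
$$\varphi(P)_{xx}-\varphi(P)_{yy}=\sum_j\varphi(\beta_j)\sum_\lambda m_{\lambda j}\big((E_\lambda)_{xx}-(E_\lambda)_{yy}\big).$$
The inner sums are algebraic. For $x\ne y$, they are not all zero, because $P$ is separated. By Baker's theorem, the expression is nonzero for $\varphi=\log|\cdot|$. $\square$

### B.2 Proof of Lemma 2

Let $E_\lambda$ and $F_\mu$ be the spectral projections of $P_1$ and $P_2$. The projection of $T$ at $\nu$ is $\sum_{\lambda\mu=\nu}E_\lambda\otimes F_\mu$. This proves the formula for $\varphi(T)$, and hence (2). The same formulas hold for the second pair, with numbers $c'_z$.

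By Hermite interpolation, one polynomial $h$ satisfies both $h(T)=\varphi(T)$ and $h(T')=\varphi(T')$. Choose a polynomial $g_x$ that equals $1$ at $c_x$ and vanishes at all other values among the $c_y$ and $c'_z$. Then
$$f_x=D\,g_x\big(Dh(T)D\big)\,D$$
has the required properties, with $C_x=\{z:c'_z=c_x\}$. $\square$

### B.3 Proof of Theorem 1

*Case 1.* Apply Lemma 2 to $(P,P)$ and $(Q,Q)$. Evaluating $\omega(f_x)$ in both models gives $\tilde s_x^2=\sum_{z\in C_x}(\tilde s'_z)^2$. Thus each $C_x$ is nonempty, and
$$1=\sum_x\Big(\sum_{z\in C_x}(\tilde s'_z)^2\Big)^{1/2}\le\sum_x\sum_{z\in C_x}\tilde s'_z\le1 .$$
All $\tilde s'_z$ are positive. Equality therefore forces the $C_x$ to be singletons that cover the states of $Q$. Relabel so that $C_x=\{x\}$. Then $\tilde s'=\tilde s$, and (1) gives $\tilde s_x^2P_{xy}^2=\omega(f_xTf_y)=\tilde s_x^2Q_{xy}^2$. Hence $Q=P$.

In the other two cases we show that $Q$ is nonsingular. Let $\Pi$ be the sum of the spectral projections of $Q$ at its nonzero eigenvalues. Choose a polynomial $g$ with $g(T)=I$ and $g(T')=\Pi\otimes\Pi$. It suffices to prove that $\Pi$ is invertible.

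*Case 2.* Both $D'$ and $\Pi\otimes\Pi$ are orthogonal projections in $L^2(\tilde s'\otimes\tilde s')$. Therefore
$$0=\omega\big(D(1-g(T))D\big)=\big\|(I-\Pi\otimes\Pi)D'(u\otimes u)^T\big\|^2 .$$
Read as an $N'\times N'$ matrix, the vector $D'(u\otimes u)^T$ is the identity. The last equation says that $\Pi\Pi^T=I$.

*Case 3.* Take the $f_x$ from the first part of Lemma 2. Let $R$ have rows $(\tilde s'\otimes\tilde s')f_x(T',D')$ and let $C$ have columns $f_y(T',D')(u\otimes u)^T$. These vectors are supported on the $N'$ pairs $(z,z)$, and we restrict them to those pairs. Then $(RC)_{xy}=\omega(f_xf_y)=\delta_{xy}\tilde s_x^2$. So $RC$ has rank $N$, which forces $N'=N$ and makes $R$ and $C$ invertible. The identity $\omega(f_xg(T)f_y)=\omega(f_xf_y)$ reads $R(\Pi\odot\Pi)C=RC$. Hence $\Pi\odot\Pi=I$, and $\Pi$ is diagonal and invertible. $\square$

## APPENDIX C: VALUATIONS AND GENERIC WEIGHTS

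### C.1 Valuations as logarithms

We use the standard fact that a non-archimedean real valuation of a subfield of $\mathbb C$ extends to a real valuation $v$ of $\mathbb C$. A matrix is *integral* if all its entries have $v\ge0$. A *unit* is a number with $v=0$, and a bar denotes reduction to the residue field.

**Lemma 3.** *Let $v(\tau)=1$ and let $q\ge1$ be an integer. Suppose that $P^{-1}$ and $Z=\tau P^q$ are integral. Suppose also that $\bar Z=XY$, where $YX$ is an invertible $r\times r$ matrix, and that $v(\det P)=-r/q$. Then the matrix $E=-q\,v(P)$ equals $ZZ^\#$ for an integral matrix $Z^\#$, and*
$$\overline{Z^\#}=X(YX)^{-2}Y,\qquad \bar E=X(YX)^{-1}Y .$$

*Proof.* Exactly $r$ eigenvalues of $Z$ are units, so $r$ eigenvalues of $P$ have valuation $-1/q$. The others have valuation at most $0$, because $P^{-1}$ is integral. The value of $v(\det P)$ forces them to be units. Hence $E$ is the spectral projection of $Z$ at its unit eigenvalues.

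Write the characteristic polynomial of $Z$ as $fg$ with $f,g$ monic, where $f$ collects the unit roots. The resultant of $f(t)$ and $tg(t)$ is a unit. So there are polynomials $h_1,h_2$ with integral coefficients such that $h_1f+h_2tg=1$. Then $Z^\#=h_2(Z)g(Z)$ is integral and $ZZ^\#=E$.

Over the residue field, the space is the direct sum of $\ker Y$ and the range of $X$. The matrix $\overline{Z^\#}$ vanishes on the first summand, since $\bar g=t^{N-r}$. It inverts $\bar Z$ on the second, since $\bar f$ is the characteristic polynomial of $YX$. This gives both formulas. $\square$

### C.2 Proof of Theorem 2

The case $N=1$ is trivial. We regard the weights as indeterminates. A cycle cover contributes a monomial to $\det W$. It is not cancelled, because permutations with the same monomial differ only in the orientation of cycles. Thus $\det W\ne0$.

Call a node a *leaf* if it has only one out-neighbor, counting self-loops. Leaves occur only in case 2. There, the neighbor of a leaf is not a leaf, and the cycle cover prevents two leaves from sharing a neighbor.

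Let $x$ be a non-leaf, and let $v$ extend the $d_x$-adic valuation of the field $\mathbb Q(W)$. All weights and all $d_y$ with $y\ne x$ are units. So is $\det W$. Indeed, for nonzero rationals $t_y$, the substitution $W_{yz}\mapsto t_yt_zW_{yz}$ multiplies $\det W$ by a constant. If $d_x$ divided $\det W$, then so would the infinitely many non-proportional forms $\sum_yt_yW_{xy}$.

Hence $P^{-1}$ is integral and $v(\det P)=-1$. Write $P=d_x^{-1}e_xb+P_0$, where $b$ is row $x$ of $W$, and $P_0$ is integral with zero row $x$. We omit bars on residues.

*Suppose that $x$ has a self-loop.* Apply Lemma 3 with $\tau=d_x$, $q=1$, $X=e_x$ and $Y=b$. It gives $E_{xx}\equiv1$ and $E_{yy}\equiv0$ for $y\ne x$. Row $y$ of $Z$ is $d_x$ times row $y$ of $P_0$, so $E=ZZ^\#$ gives more precisely
$$E_{yy}/d_x\equiv P_{yx}W_{xy}/W_{xx}^2\qquad(y\ne x).\tag{3}$$

*Suppose that $x$ has no self-loop.* For each neighbor $y$, put $\sigma_y=W_{xy}W_{yx}/d_y$, and let $\sigma=\sum_y\sigma_y$. Every nonempty partial sum of the $\sigma_y$ is a unit. To see this, choose symmetric real weights with $d_x=0$ as follows. Give one non-leaf neighbor of $x$ a negative weight and the other neighbors positive weights. Give all links not at $x$ large positive weights. At this point $d_y>0$ and $\sigma_y>0$ for every neighbor $y$, so no partial sum vanishes on the hyperplane $d_x=0$.

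Since $be_x=0$, we have $d_xP^2\equiv e_xbP_0+P_0e_xb=XY$, where
$$X=[\,e_x\ \ P_0e_x\,],\qquad Y=\begin{bmatrix}bP_0\\ b\end{bmatrix},\qquad YX=\begin{bmatrix}\sigma&*\\0&\sigma\end{bmatrix}.$$
Lemma 3 with $q=r=2$ gives
$$E_{xx}\equiv1,\qquad E_{yy}\equiv\sigma_y/\sigma\quad(y\ne x),\tag{4}$$
with $\sigma_y=0$ for non-neighbors. As $x$ has at least two neighbors, $\sigma_y/\sigma\not\equiv1$.

In both cases $v$ separates $x$ from every other node. It remains to separate two leaves $y$ and $z$. Take $x$ to be the neighbor of $y$. The right side of (3) or (4) is then nonzero for $y$ and zero for $z$. $\square$

## APPENDIX D: RANDOM GRAPHS

We use Chernoff's bounds throughout. In particular, a sum of independent indicators with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

### D.1 Invertibility modulo a prime

The next lemma adapts the exposure argument of Costello, Tao and Vu [18], [19] to finite fields.

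**Lemma 4.** *Let $m\to\infty$, let $\ell\to\infty$ be prime, and let $p\le1/2$ satisfy $mp/\log m\to\infty$. With probability $1-o(1)$, the adjacency matrix of $G(m,p)$ is invertible over $\mathbb F_\ell$, and each column of its inverse has more than $4/p$ nonzero entries.*

*Proof.* Fix a large constant $K$, and put $r=\lfloor K/p\rfloor$ and $\rho=1/\ell+2/\sqrt K$.

*Linear forms.* Let $a$ have independent Bernoulli$(p)$ entries, and let $c$ be a vector over $\mathbb F_\ell$ with $s\ge K/(4p)$ nonzero entries. Writing $\|\theta\|$ for the distance to the nearest integer, we have
$$|1-p+pe^{2\pi i\theta}|\le e^{-4p\|\theta\|^2}.\tag{5}$$
Fourier inversion and Hölder's inequality give, for every $c_0\in\mathbb F_\ell$,
$$\Pr[c^Ta=c_0]\le\frac1\ell\sum_{t\in\mathbb F_\ell}e^{-4sp\|t/\ell\|^2}\le\frac1\ell+\frac1{\sqrt{sp}}\le\rho.\tag{6}$$

*Sparse vectors.* Let $A_j$ be the adjacency matrix on the first $j\ge m/4$ nodes. Call it *nice* if, for each set of $s$ nodes with $1\le s\le r$, at least two other nodes have exactly one neighbor in the set. A given node has this property with probability at least $spe^{-2K}$. So $A_j$ fails to be nice with probability at most
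$$\sum_{s\ge1}m^{s+1}\exp(-smpe^{-2K}/5)=o(1/m).$$
If $A_j$ is nice, then its nonzero kernel vectors, and the columns of its inverse when it exists, have more than $r$ nonzero entries.

*One exposure step.* Suppose that $A_j$ is nice, and let $a$ be the next column. The corank always increases by at most one. If $A_j$ is singular, then by (6), with probability at least $1-\rho$ the vector $a$ is not orthogonal to the kernel. In that case the corank decreases by one.

If $B=A_j^{-1}$ exists, then $A_{j+1}$ is singular exactly when $a^TBa=0$. Take a maximum cut $(U,V)$ of the graph formed by the nonzero off-diagonal entries of $B$, with $|V|\ge j/2$. Each column of $B_{UV}$ has at least $r/2\ge K/(4p)$ nonzero entries. Let $a'_U$ be an independent copy of $a_U$. By Cauchy–Schwarz, $\Pr[a^TBa=0]^2$ is at most the probability that the form vanishes at both $(a_U,a_V)$ and $(a'_U,a_V)$.

The difference of these two values is affine in $a_V$, with coefficient vector $2(a_U-a'_U)^TB_{UV}$. By (6) and Markov's inequality, at least half of these coefficients are nonzero, except with probability $2\rho$. Applying (6) to $a_V$ now gives $\Pr[a^TBa=0]\le\eta:=\sqrt{3\rho}$. We may assume that $\rho\le\eta\le1/16$.

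*Conclusion.* Start at $j_0=\lceil m/4\rceil$. Put $Y_j=4^{\operatorname{corank}A_j}$ if $A_j$ is singular and $A_{j_0},\dots,A_j$ are nice, and $Y_j=0$ otherwise. Then
$$\mathbb EY_{j+1}\le(\tfrac14+4\eta)\mathbb EY_j+4\eta\le\tfrac12\mathbb EY_j+4\eta .$$
So $\mathbb EY_m\le4^{j_0}2^{-(m-j_0)}+8\eta=8\eta+o(1)$. Hence $A_m$ is nice and invertible except with probability $8\eta+o(1)$. Let $K\to\infty$. $\square$

### D.2 Choice of the primes

From now on $N$ is large, and
$$d=Np,\qquad h=4\sqrt{d\log N},\qquad L=d^{2/5},\qquad n=\lceil2000\log N\rceil .$$
Let $J_0=[d-h,d+h]$ and $J=[d-2h,d+2h]$. Since $\log N\le d^{1/6}$, we have $2L\le h\le4d^{7/12}$. In particular, $h=o(L^2)$ and $hL=o(d)$.

**Lemma 5.** *There is a set $\mathcal L$ of $n$ primes in $[L,2L]$ such that $J$ contains no multiple of $\ell\ell'$ for any $\ell,\ell'\in\mathcal L$, equal or not.*

*Proof.* The interval $[L,2L]$ contains $d^{2/5-o(1)}$ primes. If $m\ell^2\in J$, then $m\le2d^{1/5}$. Each $m$ occurs for at most one $\ell$, because $m(\ell+1)^2-m\ell^2\ge d/(2L)>4h$. Discard these at most $2d^{1/5}$ primes.

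Join two of the remaining primes if their product has a multiple in $J$. Since $L^3>2d$, each integer in $J$ creates at most one such pair, so there are at most $4h+1$ pairs. Turán's theorem gives an independent set of size at least $d^{4/5-7/12-o(1)}$. This exceeds $n=O(d^{1/6})$. $\square$

For $\ell\in\mathcal L$, put $S_\ell=\{z:d_z\in J,\ \ell\mid d_z\}$. These sets are disjoint, and $\ell^2\nmid d_z$ for $z\in S_\ell$. Call $\ell$ *good* if $S=S_\ell$ is nonempty and:

- (G1) $A$ and $A_S$ are invertible modulo $\ell$, and each column of $A_S^{-1}$ has more than $4/p$ nonzero entries;
- (G2) all degrees in $G[S]$ are at most $d/10$;
- (G3) for any two nodes outside $S$, at least $p|S|/2$ nodes of $S$ are adjacent to exactly one of them.

**Lemma 6.** *Each $\ell\in\mathcal L$ is good with probability $1-o(1)$, uniformly in $\ell$.*

*Proof.* We first show that for every set $U$ of at most $N/2$ nodes and every $c\in\mathbb F_\ell^N$,
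$$\Pr\big[(d_z)_z\equiv c \bmod \ell\ \big|\ G[U]\big]\le2\ell^{-N}.\tag{7}$$
Let $t\in\mathbb F_\ell^N$ have $s\ge1$ nonzero entries. Count the pairs $\{y,z\}\not\subseteq U$ with $t_y+t_z\ne0$. If $t$ vanishes at $N/4$ or more nodes outside $U$, there are at least $sN/4$ such pairs. Otherwise $t$ is nonzero at $N/4$ or more nodes outside $U$. Among these nodes the pairs with sum zero form a bipartite graph, which leaves at least $N^2/100$ other pairs.

In both cases the count is at least $sN/100$. By (5), the conditional Fourier coefficient of the degree vector at $t$ has modulus at most $e^{-sd/(25\ell^2)}$. As $d/\ell^2\ge(\log N)^{6/5}/4$, we have $\sum_{s\ge1}(N\ell)^se^{-sd/(25\ell^2)}=o(1)$. This proves (7).

With probability $1-o(1)$ all degrees lie in $J_0$, and then $S_\ell$ equals $S^*=\{z:\ell\mid d_z\}$. Let $\mu$ be the law of a random set that contains each node independently with probability $1/\ell$. Summing (7) gives $\Pr[S^*=S\mid G[U]]\le2\mu(S)$ for each fixed $S$.

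The choice $U=\emptyset$ shows that $N/(2\ell)\le|S^*|\le2N/\ell$ with probability $1-o(1)$. For fixed $S$ of this size, $p|S|$ has order $d^{3/5}$. So (G1) for $A_S$ and (G2) fail with probability $o(1)$, by Lemma 4 and Chernoff's bound. Condition (G3) fails for a given pair with probability at most $e^{-p|S|/8}=o(N^{-2})$. Now take $U$ to be $S$, or $S$ together with the pair, and sum over $S$. The same bounds follow for $S^*$, up to a factor $2$. Finally, Lemma 4 applies directly to $A$. $\square$

Let $\Omega$ be the event that

- all degrees lie in $J_0$;
- for any two nodes, at least $d/2$ other nodes are adjacent to exactly one of them;
- at most $n/200$ primes in $\mathcal L$ are not good.

Chernoff's bound, Lemma 6 and Markov's inequality give $\Pr[\Omega]=1-o(1)$.

### D.3 A congruence that separates two nodes

Fix nodes $x\ne y$. Suppose that $S=S_\ell$ avoids both and that $A_S$ is invertible modulo $\ell$. Let $a_x,a_y\in\{0,1\}^S$ indicate their neighbors in $S$. Over $\mathbb F_\ell$, define
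$$\alpha=A_S^{-1}a_x,\qquad\beta=A_S^{-1}a_y,\qquad\gamma=d_y\,\alpha\odot\alpha-d_x\,\beta\odot\beta.\tag{8}$$

**Lemma 7.** *Suppose that $\Omega$ holds, $\ell$ is good, $x,y\notin S_\ell$, and*
$$\sum_{z\in S_\ell}(d_z/\ell)\,\gamma_z\not\equiv0\pmod\ell .\tag{9}$$
*Then $v(P)_{xx}\ne v(P)_{yy}$ for any extension $v$ of the $\ell$-adic valuation.*

*Proof.* The matrix $P^{-1}=A^{-1}\operatorname{diag}(d_z)$ is integral, and $v(\det P)=-|S|$. Let $\Lambda=\operatorname{diag}(d_z/\ell)_{z\in S}$, and let $X$ have columns $e_z$ for $z\in S$. Then $Z=\ell P$ is integral and reduces to $XY$, where $Y=\Lambda^{-1}X^TA$ and $YX=\Lambda^{-1}A_S$. Lemma 3 gives
$$\overline{Z^\#}=XA_S^{-1}\Lambda A_S^{-1}X^TA .$$
Row $x$ of $Z$ is $\ell/d_x$ times row $x$ of $A$. Hence $E=-v(P)=ZZ^\#$ satisfies
$$E_{xx}/\ell\equiv d_x^{-1}\alpha^T\Lambda\alpha,\qquad E_{yy}/\ell\equiv d_y^{-1}\beta^T\Lambda\beta .$$
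These residues differ by (9). $\square$

### D.4 Two resampling steps

Call $\ell$ *sensitive* if $\gamma$ in (8) is defined and its entries are not all equal. We first resample links at $x$ to obtain many sensitive primes. We then resample degrees inside the sets $S_\ell$ to obtain (9).

**Lemma 8.** *The probability that $\Omega$ holds and fewer than $n/20$ primes are sensitive is at most $N^{-4}$.*

*Proof.* Fix a third node $x'$. Condition on all links except those between $\{x,x'\}$ and the other nodes. Condition also on the number of links from each other node to $\{x,x'\}$. Let $R$ be the set of nodes for which this number is one. The nodes of $R$ choose between $x$ and $x'$ by independent fair coins. All degrees other than $d_x,d_{x'}$ are fixed, and so are the disjoint sets $S'_\ell=S_\ell\setminus\{x,x',y\}$.

Call $\ell$ *active* if $\ell\nmid d_y$, the matrix $A_{S'_\ell}$ is invertible modulo $\ell$, and its inverse has two columns $c_i,c_j$, with distinct $i,j\in R\cap S'_\ell$, such that $c_i\odot c_j$ is not constant. The conditioning determines which primes are active.

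On $\Omega$, every good $\ell$ with $x,x',y\notin S_\ell$ is active. Indeed, by (G1) and (G3), the supports of the $c_i$ with $i\in R\cap S_\ell$ have total size greater than $2|S_\ell|$. So three columns $c_i,c_j,c_{j'}$ are nonzero at a common coordinate. If $c_i\odot c_j$ and $c_i\odot c_{j'}$ were both constant, the constants would be nonzero, and $c_j,c_{j'}$ would be proportional. This contradicts invertibility. Thus at least $n/2$ primes are active on $\Omega$.

Now fix any outcome of the conditioning with at least $n/2$ active primes, and an integer $0\le\delta<N$. Define $\gamma^\delta$ by (8), with $S'_\ell$ in place of $S$ and $\delta$ in place of $d_x$. For active $\ell$, the difference of two suitable entries of $\gamma^\delta$ is a quadratic polynomial in the coins of $R\cap S'_\ell$. The product of coins $i$ and $j$ has a nonzero coefficient in it. So $\gamma^\delta$ is non-constant with probability at least $1/4$, independently for different $\ell$.

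Except with probability $Ne^{-n/64}\le N^{-4}$, every $\delta$ therefore has at least $n/16$ primes with non-constant $\gamma^\delta$. Take $\delta=d_x$ and discard the at most three primes with $S'_\ell\ne S_\ell$. $\square$

**Lemma 9.** *The probability that $\Omega$ holds, at least $n/20$ primes are sensitive, and no good sensitive prime satisfies (9) is at most $N^{-4}$.*

*Proof.* Condition on all sets $S_\ell$, all graphs $G[S_\ell]$, and all links at $x$ and $y$. This determines the sensitive primes and their vectors $\gamma$. For each sensitive $\ell$, select by a fixed rule two nodes $z,z'\in S_\ell$ with $\gamma_z\ne\gamma_{z'}$. Let $R_\ell$ consist of the nodes outside $S_\ell\cup\{x,y\}$ that were not selected for any prime.

Condition further on all links except those between each selected pair $\{z,z'\}$ and its set $R_\ell$. Condition also on the number of links from each node of $R_\ell$ to that pair. Let $m_\ell$ nodes have exactly one such link, and let $j_\ell$ of them be adjacent to $z$.

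Reassigning these links between $z$ and $z'$ preserves the probability of the graph and all degrees except $d_z,d_{z'}$. It preserves the conditioning exactly when $d_z$ and $d_{z'}$ remain multiples of $\ell$ in $J$. Hence the $j_\ell$ are conditionally independent, and each allowed value $j$ has probability proportional to $\binom{m_\ell}{j}$.

Say that a sensitive prime $\ell$ *fails* if $m_\ell\ge d/4$, both $d_z,d_{z'}$ lie in $J_0$, and the sum in (9) vanishes modulo $\ell$. Increasing $j_\ell$ by $\ell$ changes this sum by $\gamma_z-\gamma_{z'}\ne0$. As $J$ is shorter than $\ell^2$, at most one allowed value $j$ causes failure.

Shift that value by $\ell$ in the direction of $m_\ell/2$, choosing either direction if $j=m_\ell/2$. The new value is allowed, because $\ell\le h$. If $|j-m_\ell/2|\ge\ell/2$, the binomial coefficient does not decrease. Otherwise it changes by a factor $1-O(\ell^2/m_\ell)=1-o(1)$. So each sensitive prime fails with conditional probability at most $2/3$, independently of the others.

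If at least $n/20$ primes are sensitive, then more than $n/120$ of them do not fail, except with probability $e^{-n/480}\le N^{-4}$. On $\Omega$, one of these is good. For that prime $d_z,d_{z'}\in J_0$, and (G2) gives
$$m_\ell\ge d/2-2d/10-2n-2\ge d/4 .$$
Since it does not fail, it satisfies (9). $\square$

### D.5 Proof of Theorem 3

With probability $1-o(1)$, the graph $G$ is connected and non-bipartite, and $\Omega$ holds. On $\Omega$ some prime is good, so $P$ is nonsingular. By Lemmas 7–9 and a union bound over the pairs $x,y$, the policy $P$ is separated with probability $1-o(1)$.

The simple random walk on any finite connected graph is reversible, so case 2 of Theorem 1 gives uniqueness. The matrix $P$ is rational with real eigenvalues, so Lemma 1 justifies the choice $\varphi=\log|\cdot|$. $\square$

## APPENDIX E: PROOF OF THEOREM 4

Assume that all $P_i$ are positive and that their $MN(N-1)$ free entries are algebraically independent over $\mathbb Q$. This holds almost everywhere and has three consequences.

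- (a) The $M(N-1)$ eigenvalues other than $1$ are algebraically independent. Indeed, the coefficients of $\det(tI-P)/(t-1)$ fill an open set as $P$ ranges over the triangular stochastic matrices, so they satisfy no polynomial identity.
- (b) Each $\tilde s_i$ has distinct entries.
- (c) Every spectral projection of every $P_i$ has a nonzero $(1,1)$ entry. Equivalently, $P_i$ shares no eigenvalue with the submatrix obtained by deleting state $1$. The corresponding resultant is a nonzero polynomial, by strict interlacing for irreducible tridiagonal policies.

Consider the pair $P_1,P_2$, with spectral projections $E_\lambda,F_\mu$. By (a), some logarithm equals $1$ at the eigenvalues $\lambda\ne1$ of $P_1$ and $0$ at all eigenvalues of $P_2$. Here we use that a homomorphism into the divisible group $\mathbb C$ extends from any subgroup of $\mathbb C^*$. Then $c_x=1-(\tilde s_1)_x$, so Lemma 2 applies by (b). From (1),
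$$\omega(f_1T^kf_1)=(\tilde s_1)_1(\tilde s_2)_1\sum_{\lambda,\mu}(E_\lambda)_{11}(F_\mu)_{11}(\lambda\mu)^k .$$
The $N^2$ products $\lambda\mu$ are distinct and nonzero, and all occur by (c). Each must therefore be an eigenvalue of $T'=Q_1\otimes Q_2$. Since $N'\le N$, it follows that $N'=N$ and that these products form the whole spectrum of $T'$. In particular, $Q_1$ and $Q_2$ are nonsingular with simple spectra.

Both $Q_1$ and $Q_2$ have the eigenvalue $1$, so their eigenvalues are among the products $\lambda\mu$. By (a), we may regard these products as monomials. Each $\operatorname{tr}Q_i$ is then a sum of $N$ distinct monomials, one of which is $1$, and
$$\operatorname{tr}Q_1\cdot\operatorname{tr}Q_2=\Big(1+\sum_{\lambda\ne1}\lambda\Big)\Big(1+\sum_{\mu\ne1}\mu\Big).$$
By unique factorization, after a possible exchange of the walkers, $Q_i$ has the spectrum of $P_i$ for $i=1,2$.

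Now use the second part of Lemma 2. The $N$ disjoint sets $C_x$ are nonempty because $\omega(f_x)>0$, so they are singletons. After relabeling, (1) gives
$$(Q_1^k)_{xy}(Q_2^k)_{xy}=(P_1^k)_{xy}(P_2^k)_{xy}\qquad\text{for all }k\ge0 .$$
Comparing the coefficients of $(\lambda\cdot1)^k$ yields $(E'_\lambda)_{xy}(\tilde s'_2)_y=(E_\lambda)_{xy}(\tilde s_2)_y$. Summing over $\lambda$ with $x=y$ shows that $\tilde s'_2=\tilde s_2$. Hence $E'_\lambda=E_\lambda$ for all $\lambda$, and $Q_1=P_1$. In the same way $Q_2=P_2$. This settles $M=2$.

For $M\ge3$, apply the argument to every pair. For each $j\ne i$, the spectrum of $Q_i$ is that of $P_i$ or of $P_j$. These spectra are all different, so it is that of $P_i$, and no exchange occurs. The relabeling obtained from each pair $(1,j)$ maps $\tilde s'_1$ to $\tilde s_1$. By (b), it is the same for all $j$. $\square$
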